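# Optimal extrapolation designs for heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

We determine where to observe in order to estimate a quantile, or another smooth characteristic of the response distribution, at a point outside an interval design space, when both the mean and the variance contain unknown parameters. The models are polynomial and satisfy a nesting condition. They include location–scale regression whose scale is a polynomial of lower degree than the location, and normal polynomial regression with random coefficients and one observation per subject. We compute the section of the generalized Elfving set that contains the extrapolation vectors, and obtain the unique locally $c$-optimal approximate design explicitly. We also show that the attainable vectors of extrapolation variances are exactly the solutions of one linear matrix inequality. In these mean–variance models a single design has efficiency above $3/4$ for all characteristics at the given point, and this constant is best possible. The same results solve the compound and the maximin extrapolation problems for homoscedastic polynomial regression with any finite set of positive degrees.

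*AMS subject classification.* 62K05, 41A17.

*Key words and phrases.* $c$-optimal design, extrapolation, heteroscedastic regression, Elfving's theorem, Hoel–Levine design, maximin efficiency, random coefficients.

**1. Introduction.** Many experiments cannot be run under the condition of real interest. Lifetimes are observed at high stress and toxic effects at high doses, and the fitted model is then extrapolated. For the mean of a homoscedastic polynomial regression of degree $n$ on $[-1,1]$, the design problem was solved by Hoel and Levine (1964). The optimal design for a point $x_0>1$ is supported at the extreme points of the Chebyshev polynomial $T_n$, and its variance is $T_n^2(x_0)$. This result extends to Chebyshev systems, and hence to known variance functions [see Kiefer and Wolfowitz (1965), Studden (1968)]. More recently, Bos, Levenberg and Ortega-Cerdà (2021) treated purely imaginary points $x_0$.

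Often the quantity of interest is a quantile or an exceedance probability, so that the variance has to be extrapolated as well. Designs for this purpose have been computed numerically in life testing [see Meeter and Meeker (1994)]. The Fisher information then has the form

$$I(x)=\sum_{j=1}^k f_j(x)f_j^T(x)\tag{1.1}$$

with $k\ge2$ [see Atkinson and Cook (1995)]. Dette and Holland-Letz (2009) and, independently, Sagnol (2011) extended the theorem of Elfving (1952) to this case. A design with points $x_r$ and weights $p_r$ is $c$-optimal if and only if a positive multiple of $c$ lies on the boundary of

$$\mathcal R_k=\operatorname{conv}\Big\{\sum_{j=1}^k\varepsilon_jf_j(x)\ \Big|\ x\in\mathcal X,\ \sum_{j=1}^k\varepsilon_j^2=1\Big\}\tag{1.2}$$

and equals $\sum_rp_r\sum_j\varepsilon_{jr}f_j(x_r)$ with $\sum_j\varepsilon_{jr}^2=1$. Here $\mathcal X$ is the design space. The boundary point is located graphically in the first of these papers and by cone programming in the second.

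The set $\mathcal R_k$ is generated by one ellipsoid for each $x\in\mathcal X$. The point $x_0\notin\mathcal X$ has an ellipsoid too, and its linear span consists of the vectors

$$c(b)=\sum_{j=1}^kb_jf_j(x_0),\qquad b\in\mathbb R^k.\tag{1.3}$$

These are the gradients of the characteristics of the response distribution at $x_0$. We ask how this subspace cuts $\mathcal R_k$, and which designs represent the boundary of the section. We answer both questions for polynomial models satisfying the nesting condition (2.1) below. For $k=2$ the optimal variance is

$$\Big(\cosh t_1\sqrt{b_1^2+b_2^2\cosh^2t_2}+|b_2|\sinh t_1\sinh t_2\Big)^2,\tag{1.4}$$

with explicit constants $t_1,t_2$. For general $k$ it is the square of a nested radical.

The closest earlier work concerns homoscedastic polynomials of uncertain degree, which lead to a special case of the same problem. Dette and Wong (1996) calculated the efficiencies of the Hoel–Levine design in models of lower degree and introduced criteria that combine several degrees. Dette and Huang (2000) solved the compound problem for the degrees $m$ and $2m$. For the estimation of highest coefficients, which corresponds to $x_0\to\infty$, arbitrary sets of degrees can be handled by canonical moments [see Dette (1995a, 1995b)]. To our knowledge, no explicit solution for finite $x_0$ was available for a general pair of degrees, even with constant variance.

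Section 2 describes the models. Section 3 gives the optimal designs, the exact range of the extrapolation variances, and the best efficiency that one design can guarantee for all vectors (1.3). Section 4 applies the results to an Emax model with combined errors and to a random coefficient model.

**2. Extrapolation in heteroscedastic regression models.** Let $\mathcal X=[-1,1]$ and $x_0>1$; the case $x_0<-1$ follows by reflection. A design $\xi$ is a probability measure on $\mathcal X$ with finite support, and $M(\xi)=\int I\,d\xi$. A design is $c$-optimal if it minimizes $c^TM^-(\xi)c$, which is taken to be infinite if $c\notin\operatorname{Range}M(\xi)$. All statements are local, that is, they refer to a fixed nominal parameter. We write $\mathcal P_m$ for the real polynomials of degree at most $m$, with $\mathcal P_{-1}=\{0\}$.

Let $0=n_0<n_1<\dots<n_k=n$ be integers, and let $q_1,\dots,q_k$ be polynomials that are positive on $[-1,1]\cup\{x_0\}$. Our nesting condition is

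$$\rho_j=q_1\cdots q_j,\qquad \deg q_j\le2(n_j-n_{j-1}),\qquad j=1,\dots,k,\tag{2.1}$$

with $\rho_0=1$. Throughout we assume that, after a linear change of parameters, the information has the form (1.1), where the parameter splits into $k$ blocks and $f_j(x)$ equals $(1,x,\dots,x^{n_j})^T/\sqrt{\rho_j(x)}$ in block $j$ and zero elsewhere. A parameter direction $d$ is then a tuple of polynomials $R_j\in\mathcal P_{n_j}$, and

$$d^TI(x)d=\sum_{j=1}^k\frac{R_j^2(x)}{\rho_j(x)},\qquad c(b)^Td=\sum_{j=1}^k\frac{b_jR_j(x_0)}{\sqrt{\rho_j(x_0)}}.$$

The criterion for $c=c(b)$ is $c^TM^-(\xi)c=\sum_{j:\,b_j\ne0}b_j^2v_j(\xi)$, where

$$v_j(\xi)=\sup\Big\{\frac{R^2(x_0)}{\rho_j(x_0)}\ \Big|\ R\in\mathcal P_{n_j},\ \int\frac{R^2}{\rho_j}\,d\xi\le1\Big\}.\tag{2.2}$$

This quantity is finite if and only if $\xi$ has at least $n_j+1$ support points.

We have three cases in mind. In the first two, the target is a smooth function $\psi(\mu(x_0),\sigma(x_0))$ of location and scale, with partial derivatives $(\psi_\mu,\psi_\sigma)\ne(0,0)$. For a quantile $\mu(x_0)+z\sigma(x_0)$ these derivatives are $(1,z)$.

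*Model I.* Let $Y=\mu(x)+\sigma(x)\epsilon$, where $\mu\in\mathcal P_n$ and $\sigma\in\mathcal P_m$ are unknown, $1\le m<n$, and $\sigma>0$ on $[-1,1]\cup\{x_0\}$. The error has a known density with a finite, positive definite location–scale information matrix $J$. For normal errors, $J=\operatorname{diag}(1,2)$. If $d$ perturbs $\mu$ by $P$ and $\sigma$ by $Q$, then

$$d^TI(x)d=\frac{J_{11}P^2+2J_{12}PQ+J_{22}Q^2}{\sigma^2}=\frac{R_1^2+R_2^2}{\sigma^2},\tag{2.3}$$

where $R_1=\sqrt{J_*}\,Q$, $R_2=\sqrt{J_{11}}(P+J_{12}Q/J_{11})$ and $J_*=J_{22}-J_{12}^2/J_{11}$. Thus (2.1) holds with $(n_1,n_2)=(m,n)$, $q_1=\sigma^2$ and $q_2=1$, and

$$b=\sigma(x_0)\Big(\frac{\psi_\sigma-\psi_\mu J_{12}/J_{11}}{\sqrt{J_*}},\ \frac{\psi_\mu}{\sqrt{J_{11}}}\Big).\tag{2.4}$$

*Model II.* Let $Y$ be normal with unknown mean $\mu\in\mathcal P_m$, $m\ge1$, and unknown variance $\sigma^2=V\in\mathcal P_{2m}$, positive on $[-1,1]\cup\{x_0\}$. Perturbations $R_1$ of $\mu$ and $R_2$ of $V$ give $d^TI(x)d=R_1^2/V+R_2^2/(2V^2)$. Thus (2.1) holds with $(n_1,n_2)=(m,2m)$, $q_1=V$ and $q_2=2V$, and $b=\sigma(x_0)(\psi_\mu,\psi_\sigma/\sqrt2)$.

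*Model III.* If all $q_j=1$, then $v_j(\xi)$ is the extrapolation variance in homoscedastic regression of degree $n_j$. In this case $\sum b_j^2v_j(\xi)$ is the compound criterion for an uncertain degree.

We shall need the weighted Chebyshev polynomials of Bernstein and Szegő [see Achieser (1956), Szegő (1975)]. Only the three properties in the following lemma will be used.

LEMMA 2.1. *Let $m_j=n_j-n_{j-1}$. There exist $C_j\in\mathcal P_{m_j}$, $S_j\in\mathcal P_{m_j-1}$ and $t_j>0$ such that:*

(a) $C_j^2+(1-x^2)S_j^2=q_j$;

(b) *the curve $C_j(\cos\phi)+i\sin\phi\,S_j(\cos\phi)$, $0\le\phi\le\pi$, has a continuous argument starting at $0$ and ending at $m_j\pi$;*

(c) $C_j(x_0)=\sqrt{q_j(x_0)}\cosh t_j$ *and* $\sqrt{x_0^2-1}\,S_j(x_0)=\sqrt{q_j(x_0)}\sinh t_j$.

PROOF. Put $x=(\zeta+\zeta^{-1})/2$. By the Fejér–Riesz theorem, $q_j(x)=h(\zeta)h(1/\zeta)$ for a real polynomial $h$ of degree at most $2m_j$ with $h(0)>0$ and no zeros in $|\zeta|\le1$. Define $C_j$ and $S_j$ by

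$$g(\zeta):=\zeta^{m_j}h(1/\zeta)=C_j(x)+\tfrac12(\zeta-\zeta^{-1})S_j(x).$$

Then (a) is the identity $g(\zeta)g(1/\zeta)=q_j(x)$. Property (b) holds because $\log h$ is analytic in the closed disc and real on $[-1,1]$.

Let $\zeta_0=x_0+\sqrt{x_0^2-1}$. We have $g(\zeta_0)>0$, and $q_j(x_0)>0$ gives $g(1/\zeta_0)>0$. The function $g(\zeta)/g(1/\zeta)=\zeta^{2m_j}h(1/\zeta)/h(\zeta)$ is analytic in the closed disc, has modulus one on the circle, and is not constant by (b). The maximum principle at $1/\zeta_0$ yields $g(1/\zeta_0)<g(\zeta_0)$. Hence (c) holds with $e^{t_j}=g(\zeta_0)/\sqrt{q_j(x_0)}>1$. □

For $q_j=1$ we obtain the Chebyshev polynomials $C_j=T_{m_j}$ and $S_j=U_{m_j-1}$, and $t_j=m_j\operatorname{arcosh}x_0$. In general we put

$$\tau_j=t_1+\dots+t_j,\qquad H_j=\begin{pmatrix}\cosh t_j&\sinh t_j\\ \sinh t_j&\cosh t_j\end{pmatrix}.$$

**3. The Hoel–Levine theorem for heteroscedastic models.** We work with pairs of polynomials. For $F=(A,B)$ and $G=(P,Q)$ in $\mathcal L_j=\mathcal P_{n_j}\times\mathcal P_{n_j-1}$, let

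$$[F,G]_j=\frac{AP+(1-x^2)BQ}{\rho_j},\qquad E_jF=\frac{1}{\sqrt{\rho_j(x_0)}}\begin{pmatrix}A(x_0)\\ \sqrt{x_0^2-1}\,B(x_0)\end{pmatrix}.$$

Define $W_j:\mathcal L_{j-1}\to\mathcal L_j$ by

$$W_j(A,B)=\big(C_jA-(1-x^2)S_jB,\ S_jA+C_jB\big).$$

Parts (a) and (c) of Lemma 2.1 give

$$[W_jF,W_jG]_j=[F,G]_{j-1},\qquad E_jW_j=H_jE_{j-1}.\tag{3.1}$$

So $W_j$ is an isometry for every design, and it acts at $x_0$ as a hyperbolic rotation.

The designs are built from two recursions. For $u=(u_1,\dots,u_k)\in\mathbb R^k$, put $u_k'=w_k=0$ and

$$(u'_{j-1},w_{j-1})=(u_j,w_j)H_j,\qquad j=k,\dots,1.\tag{3.2}$$

Note that $u_j'$ and $w_j$ depend only on $u_{j+1},\dots,u_k$. If all $u_j$ are positive, let $\kappa_j=u_j'/u_j$ for $j=1,\dots,k$. Then $\kappa_k=0$, and every $\kappa=(\kappa_1,\dots,\kappa_{k-1})\in(0,\infty)^{k-1}$ arises from a positive vector $u$ that is unique up to a factor. With $\kappa_0=1$ and $(A_0,B_0)=(1,0)$, define

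$$(A_j,B_j)=W_j(\kappa_{j-1}A_{j-1},B_{j-1}),\qquad j=1,\dots,k.\tag{3.3}$$

Repeated use of the first identity in (3.1) shows that

$$\sum_{j=1}^k(1-\kappa_j^2)\frac{A_j^2}{\rho_j}+(1-x^2)\frac{B_k^2}{\rho_k}=1.\tag{3.4}$$

The recursion (3.3) is a variant of Szegő's recursion on the unit circle, and similar products occur in quantum signal processing [see Low, Yoder and Chuang (2016)]. For constant weights, identities of the type (3.4) are due to Dette (1993).

LEMMA 3.1. *Let $u\in(0,\infty)^k$. The polynomial $(1-x^2)B_k$ has exactly $n+1$ zeros $1=x_1>\dots>x_{n+1}=-1$. If $\ell_1,\dots,\ell_{n+1}$ are the Lagrange polynomials of these points, then the numbers*

$$p_r=\frac{u_k}{u_0'\sqrt{\rho_k(x_0)}}\,\frac{\ell_r(x_0)\rho_k(x_r)}{A_k(x_r)}\tag{3.5}$$

*are positive and sum to one. The design $\xi_\kappa=\{x_r,p_r\}_{r=1}^{n+1}$ satisfies*

$$\int\frac{A_jR}{\rho_j}\,d\xi_\kappa=\frac{u_j}{u_0'}\,\frac{R(x_0)}{\sqrt{\rho_j(x_0)}},\qquad R\in\mathcal P_{n_j},\ j=1,\dots,k.\tag{3.6}$$

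PROOF. Let $Z_j(\phi)=A_j(\cos\phi)+i\sin\phi\,B_j(\cos\phi)$. We obtain $Z_j$ from $Z_{j-1}$ by multiplying the real part by $\kappa_{j-1}>0$, and then multiplying by the curve in Lemma 2.1(b). The first operation is a homotopy in $\mathbb C\setminus\{0\}$ that keeps the end points on their real half-axes. By induction, $Z_k$ does not vanish and has a continuous argument running from $0$ to $n\pi$.

Hence there are $0=\phi_1<\dots<\phi_{n+1}=\pi$ such that the argument at $\phi_r$ is $(r-1)\pi$. The points $x_r=\cos\phi_r$ are zeros of $(1-x^2)B_k$. There are no others, since this polynomial is nonzero and has degree at most $n+1$. Both $A_k(x_r)$ and $\ell_r(x_0)$ have sign $(-1)^{r-1}$, so $p_r>0$.

Let $\xi_\kappa$ be the measure with these masses. We claim that

$$\int[(A_j,B_j),G]_j\,d\xi_\kappa=\frac{(u_j,w_j)E_jG}{u_0'},\qquad G\in\mathcal L_j.\tag{3.7}$$

For $j=k$ this is Lagrange's interpolation formula, because $w_k=0$ and $(1-x^2)B_k$ vanishes on the support. Suppose that it holds for some $j\ge1$. Applying it to $W_jG$ and using (3.1), we get

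$$\int[(\kappa_{j-1}A_{j-1},B_{j-1}),G]_{j-1}\,d\xi_\kappa=\frac{(u'_{j-1},w_{j-1})E_{j-1}G}{u_0'},\qquad G\in\mathcal L_{j-1}.$$

If $j\ge2$, take $G=(P,0)$ and $G=(0,Q)$ separately, and divide the first equation by $\kappa_{j-1}$. This gives (3.7) for $j-1$. If $j=1$, the choice $G=(1,0)$ shows that $\xi_\kappa$ has mass one. Finally, (3.6) is (3.7) with $G=(R,0)$. □

By (2.2), (3.6) and the Cauchy–Schwarz inequality,

$$v_j(\xi_\kappa)=\Big(\frac{u_0'}{u_j}\Big)^2\int\frac{A_j^2}{\rho_j}\,d\xi_\kappa=\frac{u_0'}{u_j}\,\frac{A_j(x_0)}{\sqrt{\rho_j(x_0)}}.\tag{3.8}$$

For $b\in\mathbb R^k$ we now run the recursion (3.2) with the choice

$$u_j=\sqrt{b_j^2+u_j'^2},\qquad j=k,\dots,1,\tag{3.9}$$

and define $N(b)=u_0'$.

THEOREM 3.2. *Assume (2.1), and let $c=c(b)$ with $b_k\ne0$. Then the design $\xi_\kappa$ determined by (3.9) is the unique locally $c$-optimal design, and*

$$c^TM^-(\xi_\kappa)c=N^2(b).$$

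*If $b\ne0$ ends with zeros, the same holds after the corresponding blocks are deleted. For every $b$, we have $c(b)\in\mathcal R_k$ if and only if $N(b)\le1$.*

PROOF. Deleting final zeros changes neither the criterion nor $N(b)$, and we put $P_j=0$ below for deleted blocks. So let $b_k\ne0$. Let $d$ be the parameter direction given by the polynomials $P_j=b_jA_j/u_j$. Since $b_j^2/u_j^2=1-\kappa_j^2$, (3.4) gives

$$d^TI(x)d=1-(1-x^2)\frac{B_k^2(x)}{\rho_k(x)}\le1,\qquad x\in[-1,1],\tag{3.10}$$

with equality exactly at $x_1,\dots,x_{n+1}$. Equation (3.6) says that

$$\frac{c}{N(b)}=M(\xi_\kappa)d=\sum_{r=1}^{n+1}p_r\sum_{j=1}^k\varepsilon_{jr}f_j(x_r),\qquad \varepsilon_{jr}=\frac{P_j(x_r)}{\sqrt{\rho_j(x_r)}}.$$

Here $\sum_j\varepsilon_{jr}^2=1$, so $c/N(b)\in\mathcal R_k$ and $c^Td=N(b)$. By (3.10), the linear form defined by $d$ is at most one on $\mathcal R_k$. Thus $c/N(b)$ is the last point of $\mathcal R_k$ on the ray through $c$, which proves the final assertion.

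For any design $\xi$ with $c\in\operatorname{Range}M(\xi)$,

$$N^2(b)=(c^Td)^2\le c^TM^-(\xi)c\cdot d^TM(\xi)d\le c^TM^-(\xi)c.$$

Equality holds if and only if $\xi$ is supported in $\{x_1,\dots,x_{n+1}\}$ and $M(\xi)d=c/N(b)$. The design $\xi_\kappa$ has these properties. Conversely, testing the last block of this equation with $\ell_r$ gives the weights (3.5). □

For a mean and a variance function, that is, for $k=2$, the theorem and (3.8) take the following form.

COROLLARY 3.3. *In Models I and II the optimal variance is (1.4). If $b_2\ne0$, the optimal design is $\xi_\kappa$ with*

$$\kappa=\frac{|b_2|\cosh t_2}{\sqrt{b_1^2+b_2^2\cosh^2t_2}},\tag{3.11}$$

*and its support consists of the zeros of $(1-x^2)(\kappa C_1S_2+S_1C_2)$. With $\eta=\tanh t_1\tanh t_2$,*

$$\frac{v_1(\xi_\kappa)}{\cosh^2\tau_1}=1+\kappa\eta,\qquad \frac{v_2(\xi_\kappa)}{\cosh^2\tau_2}=\frac{(1+\kappa\eta)(\kappa+\eta)}{\kappa(1+\eta)^2}.\tag{3.12}$$

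In polar coordinates $(b_1,b_2\cosh t_2)=\varrho(\cos\vartheta,\sin\vartheta)$, we have $N(b)=\varrho\cosh t_1\,(1+\eta|\sin\vartheta|)$. The section of $\mathcal R_2$ is therefore a lens. In these coordinates it is the intersection of two ellipses of eccentricity $\eta$ with a common focus at the origin.

In Model I, the optimal design for a known scale function corresponds to $\kappa=1$. By (2.4), (3.11) and (3.12), it remains optimal for the quantile $\mu(x_0)+z\sigma(x_0)$ only if $z=J_{12}/J_{11}$. For symmetric errors this is the median.

The next result describes the extrapolation variances of all designs. Let $\mathcal V$ be the set of vectors $v(\xi)=(v_1(\xi),\dots,v_k(\xi))$ of designs with at least $n+1$ support points. For $v\in\mathbb R^k$ put

$$\Gamma(v)=\big(v_{\min(i,j)}\cosh(\tau_i-\tau_j)-\cosh\tau_i\cosh\tau_j\big)_{i,j=1}^k.$$

THEOREM 3.4. *Assume (2.1). Then*

$$\mathcal V=\{v\in\mathbb R^k\mid\Gamma(v)\text{ is nonnegative definite}\}.$$

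*The minimal elements of $\mathcal V$ in the coordinatewise order are exactly the vectors $v(\xi_\kappa)$ with $\kappa\in(0,1]^{k-1}$, and every element of $\mathcal V$ lies above one of them.*

PROOF. For $u\in\mathbb R^k$ let $\delta_j=u_j-u_j'$. The map $u\mapsto\delta$ is a linear bijection, and (3.2) together with the addition formulas gives

$$u_j=\sum_{i\ge j}\delta_i\cosh(\tau_i-\tau_j),\qquad u_0'=\sum_{i=1}^k\delta_i\cosh\tau_i.\tag{3.13}$$

It follows that

$$\delta^T\Gamma(v)\delta=\sum_{j=1}^kv_j(u_j^2-u_j'^2)-u_0'^2.\tag{3.14}$$

Put $v_0=1$ and $y_0=y_k=0$. For arbitrary numbers $y_1,\dots,y_{k-1}$, the right-hand side of (3.14) equals $\sum_{j=1}^k\Delta_j$, where

$$\Delta_j=v_ju_j^2+y_jw_j^2-v_{j-1}u_{j-1}'^2-y_{j-1}w_{j-1}^2.$$

Suppose first that $v=v(\xi)\in\mathcal V$. For $1\le j<k$ choose

$$y_j=\sup\Big\{\frac{(x_0^2-1)Q^2(x_0)}{\rho_j(x_0)}\ \Big|\ Q\in\mathcal P_{n_j-1},\ \int\frac{(1-x^2)Q^2}{\rho_j}\,d\xi\le1\Big\}.$$

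This is finite because $\xi$ has at least $n-1\ge n_j$ support points in $(-1,1)$. For $j=1,\dots,k$ we then have, using $w_k=0$,

$$v_ju_j^2+y_jw_j^2=\sup\Big\{\big((u_j,w_j)E_jG\big)^2\ \Big|\ G\in\mathcal L_j,\ \int[G,G]_j\,d\xi\le1\Big\}.$$

By (3.1), restricting this supremum to $G\in W_j\mathcal L_{j-1}$ gives $v_{j-1}u_{j-1}'^2+y_{j-1}w_{j-1}^2$. Hence all $\Delta_j\ge0$, and $\Gamma(v)$ is nonnegative definite.

Conversely, let $\Gamma(v)$ be nonnegative definite. Its diagonal shows that $v_j\ge\cosh^2\tau_j$. By (3.2),

$$\Delta_j=\alpha_ju_j^2-2\beta_ju_jw_j+(y_j-\gamma_j)w_j^2,$$

where

$$\begin{aligned}\alpha_j&=v_j-v_{j-1}\cosh^2t_j-y_{j-1}\sinh^2t_j,\\ \beta_j&=(v_{j-1}+y_{j-1})\sinh t_j\cosh t_j,\\ \gamma_j&=v_{j-1}\sinh^2t_j+y_{j-1}\cosh^2t_j.\end{aligned}$$

For $j=1,\dots,k-1$ in turn, we show that $\alpha_j>0$ and then choose $y_j=\gamma_j+\beta_j^2/\alpha_j>0$. This choice makes $\Delta_j=\alpha_j(u_j-\beta_jw_j/\alpha_j)^2$.

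Suppose that this has been done for all indices below $j$, so that $\beta_j>0$, and set the remaining $y_i$ provisionally to zero. Fix $u_{j+1},\dots,u_k>0$. This fixes $w_j>0$ and $\Delta_{j+1},\dots,\Delta_k$. For each $u_j$, the values $u_{j-1},\dots,u_1$ can be chosen so that $\Delta_{j-1}=\dots=\Delta_1=0$. If $\alpha_j\le0$, then (3.14) tends to $-\infty$ as $u_j\to\infty$, a contradiction. We conclude that

$$\delta^T\Gamma(v)\delta=\sum_{j=1}^{k-1}\alpha_j\Big(u_j-\frac{\beta_j}{\alpha_j}w_j\Big)^2+\alpha_ku_k^2.\tag{3.15}$$

Now take $u_k=1$ and $u_j=\beta_jw_j/\alpha_j$ for $j=k-1,\dots,1$. These numbers are positive by downward induction, and so they define a design $\xi_\kappa$. Formula (3.15) shows that $\alpha_k\ge0$. It also shows that, for $v^*=(v_1,\dots,v_{k-1},v_k-\alpha_k)$, the matrix $\Gamma(v^*)$ is nonnegative definite with kernel spanned by the corresponding $\delta$.

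Integrating (3.4) with respect to $\xi_\kappa$ and using (3.8) and (3.14), we find $\delta^T\Gamma(v(\xi_\kappa))\delta=0$. By the first part of the proof, $\Gamma(v(\xi_\kappa))\delta=0$. The equation $\Gamma(\tilde v)\delta=0$ reads

$$u_i\tilde v_i+\sum_{j<i}\delta_j\cosh(\tau_i-\tau_j)\,\tilde v_j=u_0'\cosh\tau_i,\qquad i=1,\dots,k.$$

This is a triangular system in $\tilde v$ with positive diagonal. Therefore $v^*=v(\xi_\kappa)$.

It remains to increase the last coordinate. Take the Gauss quadrature with $n_{k-1}+1\le n$ nodes for the measure $d\xi_\kappa/\rho_{k-1}$, and multiply it by $\rho_{k-1}$. The resulting measure $\nu$ on $(-1,1)$ agrees with $\xi_\kappa$ on $\mathcal P_{2n_{k-1}}/\rho_{k-1}$. By (2.1), this space contains $\mathcal P_{2n_j}/\rho_j$ for $0\le j<k$, and in particular the constants. Hence the designs $(1-\lambda)\xi_\kappa+\lambda\nu$, $0\le\lambda<1$, all have the same $v_1,\dots,v_{k-1}$. Their last variance is continuous in $\lambda$. It tends to infinity as $\lambda\to1$, as one sees by inserting multiples of the node polynomial of $\nu$ in (2.2). So it takes the value $v_k$, and $v\in\mathcal V$.

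Finally, $\mathcal V$ is closed and bounded below, so every element lies above a minimal one. If $v$ is minimal, then $v=v^*=v(\xi_\kappa)$. Zero is then a simple eigenvalue of $\Gamma(v)$, and by (3.14) its derivative with respect to $v_j$ is $u_j^2(1-\kappa_j^2)/\delta^T\delta$. If $\kappa_j>1$, we could decrease $v_j$ within $\mathcal V$. Hence all $\kappa_j\le1$. Conversely, for such $\kappa$ the design $\xi_\kappa$ is the unique optimal design for $b_j=u_j\sqrt{1-\kappa_j^2}$ by Theorem 3.2, so $v(\xi_\kappa)$ is minimal. □

In Models I and II, the asymptotic covariance matrix of the estimates of $(\mu(x_0),\sigma(x_0))$ is a fixed congruence transform of $\operatorname{diag}(v_1(\xi),v_2(\xi))$. For any Loewner monotone criterion of this matrix, it therefore suffices to search the one-parameter family $\xi_\kappa$, $0<\kappa\le1$. In Model I this family does not depend on the error distribution.

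If the characteristic of interest is not fixed in advance, one may maximize the worst efficiency

$$e(\xi)=\inf_{b\ne0}\frac{N^2(b)}{c(b)^TM^-(\xi)c(b)}.$$

Let $K$ be the symmetric $k\times k$ matrix with entries

$$K_{ij}=\frac1{1+\tanh\tau_i\tanh(\tau_j-\tau_i)},\qquad i\le j.$$

THEOREM 3.5. *Assume (2.1) and $k\ge2$. Then*

$$\max_\xi e(\xi)=\min\Big\{a^TKa\ \Big|\ a_j\ge0,\ \sum_{j=1}^ka_j=1\Big\}>\frac{k+1}{2k},$$

*and the lower bound is best possible. If $a$ is a minimizer, the unique maximin design is the design $\xi_\kappa$ obtained from (3.13) with $\delta_j=a_j/\cosh\tau_j$.*

PROOF. For the $j$th unit vector, $N(b)=\cosh\tau_j$. Hence $\min_\xi v_j(\xi)=\cosh^2\tau_j$, and so $N^2(b)\ge\sum b_j^2\cosh^2\tau_j$ for all $b$. It follows that

$$e(\xi)=\min_j\frac{\cosh^2\tau_j}{v_j(\xi)}.$$

The set $\mathcal V$ is closed, convex and bounded below, so the maximum $e^*$ of $e$ is attained. Moreover, $\inf_{v\in\mathcal V}\sum b_j^2v_j=N^2(b)$; if $b_k=0$, this follows by mixing the optimal design with a small multiple of a nonsingular one. The minimax theorem, with $\pi$ ranging over the probability simplex, gives

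$$\frac1{e^*}=\min_{v\in\mathcal V}\max_\pi\sum_{j=1}^k\frac{\pi_jv_j}{\cosh^2\tau_j}=\max_{b\ne0}\frac{N^2(b)}{\sum_jb_j^2\cosh^2\tau_j}.\tag{3.16}$$

As $b$ varies in (3.9), the vector $\delta$ ranges over $[0,\infty)^k\setminus\{0\}$, and $b_j^2=u_j^2-u_j'^2$. With $a_j=\delta_j\cosh\tau_j$, formula (3.13) yields $N(b)=\sum a_j$ and

$$\sum_jb_j^2\cosh^2\tau_j=\sum_{i,j}\delta_i\delta_j\cosh^2\tau_{\min(i,j)}\cosh(\tau_i-\tau_j)=a^TKa.$$

This proves the formula for $e^*$.

If $b$ attains the maximum in (3.16), a maximin design satisfies $\sum b_j^2v_j\le N^2(b)$ and is thus $c(b)$-optimal. It has at least $n+1$ support points, so $b_k\ne0$, and Theorem 3.2 identifies it.

Since $K_{jj}=1$ and $K_{ij}>1/2$,

$$a^TKa\ge\frac12+\frac12\sum_ja_j^2\ge\frac{k+1}{2k}.$$

The first inequality is strict unless $a$ is a vertex of the simplex, in which case the second is strict. For constant $q_j$ and $x_0\to\infty$, the off-diagonal entries of $K$ tend to $1/2$, so the bound cannot be improved. □

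The limit $x_0\to\infty$ corresponds to the problem for highest coefficients studied by Dette (1995b). For $k=2$, the minimum in Theorem 3.5 is attained at $a=(1/2,1/2)$, which gives the following result.

COROLLARY 3.6. *In Models I and II, the maximin design is $\xi_\kappa$ with $\kappa=1/(2+\eta)$. For every smooth characteristic at $x_0$ with nonzero gradient, its efficiency is at least*

$$\frac{2+\eta}{2+2\eta}>\frac34.$$

*The bound $3/4$ is approached in Model I with constant nominal $\sigma$ as $x_0\to\infty$.*

By (3.12), the choice $\kappa=1$ guarantees only $1/(1+\eta)$, which can be arbitrarily close to $1/2$.

REMARK 3.7. In Model III, Theorems 3.2 and 3.5 give the compound and the maximin extrapolation designs for any finite set of positive degrees. The symmetry of $1/(1+\eta)$ in $t_1$ and $t_2$ is the observation of Dette and Wong (1996) that the Hoel–Levine design for degree $n$ is equally efficient for the degrees $m$ and $n-m$. For $n=2m$ we have $\kappa C_1S_2+S_1C_2=(1+\kappa)T_mU_{m-1}$, so the support does not depend on $b$. This is the case of Dette and Huang (2000).

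Theorem 3.2 also extends Chebyshev's inequality for the growth of polynomials. If $R_j\in\mathcal P_{n_j}$ and $\sum R_j^2\le1$ on $[-1,1]$, then $|\sum b_jR_j(x_0)|\le N(b)$, because $c(b)/N(b)\in\mathcal R_k$. The polynomials $P_j$ in the proof attain equality. For two polynomials of degrees at most $m$ and $n$, with $1\le m<n$, the sharp bound is

$$T_m(x_0)\sqrt{b_1^2+b_2^2T_{n-m}^2(x_0)}+|b_2|(x_0^2-1)U_{m-1}(x_0)U_{n-m-1}(x_0).$$

All our proofs use (2.1). They do not cover, for instance, a nonconstant exponential variance function.

**4. Examples.** We consider the quantile $\mu(x_0)+z\sigma(x_0)$ under normal errors.

4.1. *Quadratic regression and the Emax model.* In Model I let $n=2$, $m=1$ and $\sigma(x)=1+sx$, with $|s|<1$ and $1+sx_0>0$. A constant factor in $\sigma$ does not affect the design. With $\omega=\sqrt{1-s^2}$, the properties in Lemma 2.1 hold for

$$C_1=x+s,\qquad S_1=\omega,\qquad C_2=x,\qquad S_2=1.$$

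By Corollary 3.3, the optimal design is supported at $-1$, $x^*$ and $1$, where

$$x^*=-\frac{\kappa s}{\kappa+\omega},\qquad \kappa=\frac{x_0}{\sqrt{x_0^2+z^2/2}}.\tag{4.1}$$

The weights at these points are proportional to $|\ell_r(x_0)|$ multiplied by

$$\frac{1-s}{\kappa},\qquad\frac{(1+sx^*)^2}{\omega},\qquad\frac{1+s}{\kappa},\tag{4.2}$$

respectively, and $N(b)=(x_0+s)\sqrt{x_0^2+z^2/2}+\omega(x_0^2-1)$. In contrast to the Hoel–Levine design, the inner point moves with $x_0$ when $sz\ne0$. For $s=0.6$, $x_0=1.5$ and the 99% quantile, we obtain

$$\xi_\kappa=\begin{pmatrix}-1&-0.274&1\\0.064&0.208&0.728\end{pmatrix},\qquad N^2(b)=32.2.$$

For these values of $s$ and $x_0$, the maximin design has worst efficiency $0.88$, compared with $0.76$ for the optimal design for the mean.

The same formulas apply to the Emax model with combined additive and proportional errors,

$$\mu=\theta_0+\frac{\theta_1D}{\theta_2+D},\qquad\sigma=\theta_3+\theta_4\mu,$$

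where $D\ge0$ is the dose, all five parameters are unknown, $\theta_1\ne0$ and $\theta_2>0$. Let the target dose lie outside a compact dose interval, with $\sigma>0$ on the interval and at the target. Choose $x$ as the affine function of $D/(\theta_2+D)$ that maps the interval onto $[-1,1]$ and the target to a point $x_0>1$.

Then $\sigma$ is proportional to $1+sx$ for some $s$. The perturbations of $\mu$ and $\sigma$ are $P$ and $\theta_4P+Q$, where $P\in\mathcal P_2$ and $Q\in\mathcal P_1$ are arbitrary. Hence (2.3) holds with $J_{11}=1+2\theta_4^2$, $J_{12}=2\theta_4$ and $J_{22}=2$. The quantile is perturbed by $(1+z\theta_4)P(x_0)+zQ(x_0)$, so $b$ is proportional to $((z-2\theta_4)/\sqrt2,\,1+z\theta_4)$. If $1+z\theta_4\ne0$, the optimal design is given by (4.1) and (4.2) with $z$ replaced by $(z-2\theta_4)/(1+z\theta_4)$.

4.2. *A random coefficient model.* Let each subject provide one observation $Y=\sum_{i=0}^m\beta_ix^i+\epsilon$. The vector $\beta$ is normal with unknown mean and unknown, unstructured, positive definite covariance matrix, and $\epsilon$ is an independent centered normal error. The identifiable parameters are the coefficients of the mean and of the variance $V\in\mathcal P_{2m}$, so this is Model II.

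Write $(C,S,t)=(C_1,S_1,t_1)$. Then $(C_2,S_2)=\sqrt2(C,S)$ and $t_2=t$, which gives

$$B_2=\sqrt2(1+\kappa)CS,\qquad A_2=\sqrt2\big(\kappa C^2-(1-x^2)S^2\big).$$

For every $z\ne0$ and every $x_0>1$, the optimal design is therefore supported at the same $2m+1$ points. Its weights are proportional to $|\ell_r(x_0)|V(x_r)$ at the zeros of $C$, and to $|\ell_r(x_0)|V(x_r)/\kappa$ at the zeros of $(1-x^2)S$, where

$$\kappa=\frac{|z|\cosh t}{\sqrt{2+z^2\cosh^2t}},\qquad\cosh t=\frac{C(x_0)}{\sqrt{V(x_0)}}.$$

For a random intercept and slope,

$$C(x)=\tfrac12\big\{(1+x)\sqrt{V(1)}-(1-x)\sqrt{V(-1)}\big\}.$$

With $V(x)=1+x^2$, $x_0=2$ and the 95% quantile, this gives

$$\xi_\kappa=\begin{pmatrix}-1&0&1\\0.191&0.237&0.572\end{pmatrix},\qquad N^2(b)=43.5.$$
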